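# Are there infinitely many swing-up controls? Stable manifolds for pendulums and symmetric fully actuated systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable manifold method obtains swing-up controls from orbits of a Hamiltonian system that converge to the upright equilibrium. Sakamoto asked whether the two-dimensional cart–pendulum model has infinitely many of them when the state is not penalized. We show that it does. From the hanging state there is an orbit with exactly $N$ swings for every $N$, with cost asymptotic to an explicit multiple of $1/N$. These orbits are not locally optimal. However, every other state below the upright energy has infinitely many locally optimal ones, and a positive definite quadratic state penalty of small weight $\varepsilon$ gives at least $c\varepsilon^{-1/2}$ locally optimal ones from the hanging state.

Infinite multiplicity is also proved in arbitrary dimension, for fully actuated mechanical systems on compact manifolds with the force measured in the kinetic energy metric. The potential is assumed to have finitely many critical points, a nondegenerate maximum, and an underdamped mode at each other critical point. The stable manifold then covers every rest state, and it has infinitely many points over each non-upright equilibrium that is a center of symmetry. For a directly actuated single pendulum, the number of points over the hanging state drops from infinity to zero exactly at critical damping.

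**Key words.** Optimal control, stable manifold, Hamilton–Jacobi equation, swing-up, Morse index.

## 1. Introduction

Consider the problem of steering a control system to an equilibrium $x_*$ at least cost,

$$\dot x=f(x)+g(x)u,\quad x(0)=x_0,\qquad J=\int_0^\infty \tfrac12|u|^2+h(x)\,dt, \tag{1.1}$$

where $h\ge0$ and $h(x_*)=0$. The Hamilton–Jacobi–Bellman equation (HJBE) is $H(x,\nabla V)=0$, and its characteristics satisfy

$$\dot x=\partial_pH,\quad \dot p=-\partial_xH,\qquad H=p^\top f-\tfrac12|g^\top p|^2+h, \tag{1.2}$$

with control $u=-g^\top p$. When $(x_*,0)$ is hyperbolic, controllers are computed from its stable manifold $\Lambda_S$ [13, 17].

We call a trajectory of (1.1) *stabilizing* if it tends to $x_*$. It is *locally optimal* if it minimizes $J$ among uniformly close stabilizing trajectories from the same state. A *stabilizing extremal* is a solution of (1.2) on $[0,\infty)$ that tends to $(x_*,0)$; it necessarily has $H=0$. With $\pi(x,p)=x$, the stabilizing extremals from $x_0$ correspond to the points of $\Lambda_S\cap\pi^{-1}(x_0)$.

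For a stabilizable linear-quadratic problem with hyperbolic Hamiltonian matrix, this set is a single point. For pendulums, computations show that $\Lambda_S$ folds over the state space many times [7, 10, 15], and the value function is not smooth [9]. Horibe and Sakamoto [10] found several swing-up controllers for one cost with a small state penalty, those with more swings being cheaper. Sakamoto [16] proved that an optimal control exists, and that $\pi(\Lambda_S)$ contains the stabilizable region, under coercivity, detectability and growth conditions. In [16, §4.1] he left open whether the pendulum has infinitely many swing-up controllers when $h=0$.

That case is not accessible by minimizing $J$. Slow swing-ups are arbitrarily cheap, so the infimum is zero and is not attained. Moreover, an example in [16, §3] shows that, without detectability, $\pi(\Lambda_S)$ can miss stabilizable states.

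We answer the question affirmatively, as a question about $\Lambda_S$ (see Remark 3.4), and find that the phenomenon is not confined to the plane. For a fully actuated frictionless system with $h=0$ and the force measured in the kinetic energy metric, every stabilizing extremal from an equilibrium obeys the same law, $u=2\dot q/t$, whatever the inertia and the potential. This turns the search for extremals into a critical point problem for a weighted mechanical action. Under the hypotheses stated in the abstract, symmetry produces infinitely many critical levels, and a bound on the Morse index forces the solutions to end upright. For one degree of freedom we allow an input gain that vanishes at isolated positions, as it does for the cart–pendulum. There we also obtain the asymptotic costs, settle local optimality, and prove the multiplicity observed in [10].

Several ingredients have predecessors. For one degree of freedom and constant input gain, the reduction of zero-energy extremals to an equation with time-dependent friction appears in Soskin's study of noise-induced escape [18]; see also [8]. Energy pumping is a classical swing-up strategy [1]. The symmetric minimax scheme follows Clark [6] and resembles the construction of radial bound states in [3]. Its index bound comes from [12, 14, 19]. A logarithmic estimate like the one in Lemma 2.2 is used for vanishing positive damping in [4]. Minimization with a prescribed number of crossings is used for fourth-order equations in [11]. Underactuated systems with several degrees of freedom, such as the acrobot, are not covered here.

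Section 2 treats fully actuated systems, and §3 treats one degree of freedom with a state-dependent gain. Section 4 applies the results to pendulums. The Appendix collects three standard tools. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Stable manifold analysis for fully actuated systems

Let $Q$ be a compact connected Riemannian manifold of dimension $n$ without boundary, whose metric is given by the kinetic energy. Let $U$ be a smooth potential attaining its maximum $U_*$ at a nondegenerate critical point $q_*$. For constants $\gamma,\kappa\ge0$, consider

$$\nabla_t\dot q+\gamma\dot q+\nabla U(q)=u,\qquad J=\int_0^\infty\tfrac12|u|^2+\tfrac\kappa2|\dot q|^2\,dt, \tag{2.1}$$

with target $x_*=(q_*,0)$. Put $\nu=\sqrt{\gamma^2+\kappa}$. Each eigenvalue $-\omega^2$ of $\operatorname{Hess}U(q_*)$ contributes the factor $(z^2-\omega^2)^2-\nu^2z^2$ to the characteristic polynomial of (1.2). Hence $(x_*,0)$ is hyperbolic.

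The initial state in this section is $(q_0,0)$. We normalize $U(q_0)=0$ and write $E=\frac12|\dot q|^2+U(q)$.

### 2.1. Reduction to a weighted action

For $t>0$ define

$$a(t)=\nu\coth\frac{\nu t}2,\qquad \rho(t)=\frac{\nu^2}{4\sinh^2(\nu t/2)},\qquad R(t)=\int_t^\infty\rho=\frac{\nu}{e^{\nu t}-1}.$$

For $\nu=0$ these mean $2/t$, $1/t^2$ and $1/t$. All three functions decrease, and

$$\dot\rho=-a\rho,\qquad \dot a=\tfrac12(\nu^2-a^2)=-2\rho,\qquad a\ge\max(\nu,2/t),\qquad R\le t\rho. \tag{2.2}$$

Also $\rho(t'+t)/\rho(t')\to e^{-\nu t}$ locally uniformly as $t'\to\infty$. The action

$$\mathcal A(q)=\int_0^\infty\rho\,\big(\tfrac12|\dot q|^2-U(q)\big)\,dt$$

has the Euler–Lagrange equation

$$\nabla_t\dot q-a(t)\dot q+\nabla U(q)=0. \tag{2.3}$$

This is (2.1) under the feedback $u=\lambda(t)\dot q$, where $\lambda=\gamma+a$. Along its solutions $\dot E=a|\dot q|^2\ge0$.

**Proposition 2.1.**

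(i) *Let $q$ solve (2.3) on $(0,\infty)$. Suppose that $q\to q_0$ and $|\dot q|=O(t)$ as $t\to0$, and that $(q,\dot q)\to x_*$ as $t\to\infty$. Then $q$ is the projection of a stabilizing extremal from $(q_0,0)$.*

(ii) *Let $q_0\ne q_*$ be a critical point of $U$, and put $J_\infty=(\gamma+\nu)U_*$. Every stabilizing trajectory from $(q_0,0)$ has $J>J_\infty$. Every stabilizing extremal from $(q_0,0)$ solves (2.3), has $|\dot q|=O(t^2)$ as $t\to0$, and satisfies*

$$J=J_\infty-2\mathcal A(q). \tag{2.4}$$

*Proof.* Along any trajectory, $\langle u,\dot q\rangle=\dot E+\gamma|\dot q|^2$. Since $\kappa+2\gamma\lambda-\lambda^2=\nu^2-a^2$, completing the square and using (2.2) gives

$$\tfrac12|u|^2+\tfrac\kappa2|\dot q|^2=\tfrac12|u-\lambda\dot q|^2+\frac d{dt}(\lambda E)-2\rho\big(\tfrac12|\dot q|^2-U\big). \tag{2.5}$$

(i) Use (2.1) to regard $J$ as a functional of $q$. At a solution of (2.3), the integral of each term on the right of (2.5) is stationary under variations with compact support in $(0,\infty)$. Thus $q$ solves the Euler–Lagrange equation of $J$.

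That equation is equivalent to (1.2). Indeed, write the dynamics in coordinates as $\dot q=v$, $\dot v=F(q,v)+u$, with inertia matrix $M(q)$, and set

$$p_v=-Mu,\qquad p_q=-\dot p_v-F_v^\top p_v-\partial_vh. \tag{2.6}$$

The only remaining equation in (1.2), the one for $\dot p_q$, is the Euler–Lagrange equation.

As $t\to\infty$, both $u=\lambda\dot q$ and $\nabla_tu$ tend to zero, so $p\to0$. Near $t=0$ the control is bounded. The adjoint equation is then affine in $p$ with bounded coefficients, so $p$ extends to $t=0$.

(ii) Identity (2.5) also holds with $\lambda$ replaced by the constant $\gamma+\nu$ and $\rho$ by zero. Hence

$$J=J_\infty+\tfrac12\int_0^\infty|u-(\gamma+\nu)\dot q|^2\,dt$$

for every stabilizing trajectory. If the integral vanished, the state could not leave the equilibrium $(q_0,0)$. Therefore $J>J_\infty$.

On a stabilizing extremal, $H=0$ at $t=0$ gives $u(0)=0$. By (2.6), the extremal is determined by $\sigma=\nabla_tu(0)$. We construct a solution of (2.3) with these data.

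Take coordinates centered at $q_0$, with Christoffel symbols $\Gamma$, and put $P=\rho\dot q$. Equation (2.3) with $P(0)=\sigma/2$ becomes

$$q(t)=\int_0^t\rho^{-1}P,\qquad P(t)=\frac\sigma2-\int_0^t\big(\rho^{-1}\Gamma(q)(P,P)+\rho\nabla U(q)\big).$$

We have $\nabla U(q_0)=0$ and $|q-\tilde q|(t)\le t\rho(t)^{-1}\|P-\tilde P\|_\infty$. The contraction principle therefore gives a solution $P\in C^1$ on a short interval. The resulting solution of (2.3) extends to all $t>0$, since its speed cannot blow up in finite time.

Its control is $u=\lambda\rho^{-1}P$, and $\lambda\rho^{-1}=2t+O(t^2)$ is smooth. Thus $u(0)=0$ and $\nabla_tu(0)=\sigma$. By the argument in (i) it lifts to a solution of (1.2), which by uniqueness is the given extremal. Finally, $\lambda E\to0$ as $t\to0$, so integrating (2.5) gives (2.4). ∎

### 2.2. Existence and multiplicity

We use two hypotheses.

**(H1)** $U$ has finitely many critical points. At each one other than $q_*$, $\operatorname{Hess}U$ has an eigenvalue greater than $\nu^2/4$.

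**(H2)** $q_0\ne q_*$, and there is an isometric involution $\iota$ of $Q$ with $U\circ\iota=U$, $\iota(q_0)=q_0$ and $d\iota(q_0)=-I$.

Hypothesis (H2) implies that $q_0$ is a critical point of $U$.

The *index* of a solution of (2.3) is the supremum of the dimensions of spaces of compactly supported vector fields along it on which the second variation

$$I(\xi)=\int\rho\,\big(|\nabla_t\xi|^2-\langle \mathrm{Rm}(\xi,\dot q)\dot q,\xi\rangle-\operatorname{Hess}U(\xi,\xi)\big)\,dt$$

is negative definite. Since $\rho$ is integrable at infinity, a bound on the action does not control where a path ends. The index does.

**Lemma 2.2.** *Assume (H1). If a solution of (2.3) on $(0,\infty)$ has finite index and $E\le U_*$, then $(q,\dot q)\to x_*$.*

*Proof.* **Step 1.** We have $I\ge0$ on fields supported sufficiently far out. Otherwise there would be infinitely many negative fields with disjoint supports.

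The speed is bounded. For any $t_j\to\infty$, a subsequence of $q(t_j+\cdot)$ therefore converges in $C^2_{\rm loc}$ to a solution of (2.3) with $a$ replaced by $\nu$. Suppose that the limit is a constant $\bar q$. Then $\bar q$ is a critical point. Passing to the limit in $I/\rho(t_j)$ and substituting $\xi=e^{\nu t/2}\zeta$, we obtain

$$\int_{\mathbb R}|\dot\zeta|^2+\tfrac{\nu^2}4|\zeta|^2-\operatorname{Hess}U(\bar q)(\zeta,\zeta)\,dt\ge0$$

for all compactly supported $\zeta$. Hence $\operatorname{Hess}U(\bar q)\le\nu^2/4$, and (H1) gives $\bar q=q_*$.

**Step 2.** Put $r=\frac12\operatorname{dist}(q,q_*)^2$ and $\delta=U_*-E$. Choose $r_0>0$ so small that on $\{r\le r_0\}$ the function $r$ is smooth and convex, $-\langle\nabla r,\nabla U\rangle\ge c_0r$ with $c_0>0$, and $U_*-U\le Cr$. In this region,

$$\ddot r\ge a\dot r+c_0r.$$

Take $\beta>0$ with $\beta^2+a(1)\beta\le c_0$. If $r\le r_0$ on $[t',t'']\subset[1,\infty)$, the maximum principle gives

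$$r(t)\le r_0\big(e^{-\beta(t-t')}+e^{-\beta(t''-t)}\big). \tag{2.7}$$

Evaluate this at the midpoint. Since $\delta\le U_*-U$ and $\delta$ is nonincreasing,

$$\delta(t'')\le Ce^{-\beta(t''-t')/2}. \tag{2.8}$$

**Step 3.** Let $S=\{t\ge1:r(t)\ge r_0\}$. If $S$ is bounded, (2.7) gives $q\to q_*$, and $E\le U_*$ then gives $\dot q\to0$.

Suppose that $S$ is unbounded. There are $L,c>0$ such that

$$\int_t^{t+L}|\dot q|^2\ge c\qquad\text{for all large }t\in S. \tag{2.9}$$

Otherwise some sequence of translates would converge to a constant different from $q_*$, contrary to Step 1. For large $t\in S$ it follows that

$$\delta(t)\ge\int_t^\infty a|\dot q|^2\ge\frac{2c}{t+L}.$$

By (2.8), a gap of $S$ ending at a large time $t''$ has length at most $C\log t''$. We can therefore choose $t_j\in S$ with $L\le t_{j+1}-t_j\le C\log t_{j+1}$. Then $t_j=O(j\log j)$, and (2.9) gives

$$\int_1^\infty a|\dot q|^2\ge\sum_j\frac{2c}{t_j+L}=\infty.$$

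This contradicts $E\le U_*$. ∎

For $T>1$, let $X_T$ be the Hilbert manifold of $H^1$ paths $q:[1/T,T]\to Q$ with $q(1/T)=q_0$. Let $\mathcal A_T$ be the action over this interval. As for any mechanical action on a compact manifold and a compact time interval, $X_T$ is complete, and $\mathcal A_T$ is smooth, is bounded below, satisfies the Palais–Smale condition, and has Fredholm Hessians (see [2, 5]). Its critical points are the solutions of (2.3) with $\dot q(T)=0$.

**Lemma 2.3.** *Assume (H1). For a sequence $T\to\infty$, let $q_T$ be critical points of $\mathcal A_T$ with Morse index at most $k$. Then a subsequence converges in $C^2_{\rm loc}(0,\infty)$ to the projection $q$ of a stabilizing extremal from $(q_0,0)$. If $q_0$ is a critical point of $U$, then also $\mathcal A_T(q_T)\to\mathcal A(q)$.*

*Proof.* The energy is nondecreasing and $\dot q_T(T)=0$. Hence $E\le U_*$, and the speeds are uniformly bounded. A subsequence converges to a solution $q$ of (2.3) with $E\le U_*$. Its index is at most $k$, because a finite-dimensional negative space of compactly supported fields persists along $q_T$. Lemma 2.2 gives $(q,\dot q)\to x_*$.

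The field $P_T=\rho\dot q_T$ satisfies $\nabla_tP_T=-\rho\nabla U(q_T)$. Integrating backward from $t=1$ gives $|P_T|\le C/t$. Thus $|\dot q_T|\le Ct$ and $\operatorname{dist}(q_T,q_0)\le Ct^2$ on $[1/T,1]$, uniformly in $T$. Proposition 2.1(i) now applies to $q$.

If $\nabla U(q_0)=0$, the distance bound gives $|\nabla_tP_T|\le C$, and hence $|\dot q_T|\le Ct^2$. The action integrands are bounded by $C$ on $(0,1]$ and by $C\rho$ on $[1,\infty)$. Dominated convergence proves the last assertion. ∎

**Theorem 2.4.** *Consider (2.1), with $U(q_0)=0$.*

(i) *Under (H1), $\pi(\Lambda_S)$ contains every rest state $(q_0,0)$, $q_0\in Q$.*

(ii) *Under (H1) and (H2), $\Lambda_S$ has infinitely many points over $(q_0,0)$. More precisely, for every $k\ge n$ there is a stabilizing extremal from $(q_0,0)$ with*

$$c\,R(Ck)\le J-J_\infty\le C\,R(ck), \tag{2.10}$$

*where $c,C>0$ do not depend on $k$. For $\nu=0$ this says that $J$ is of order $1/k$. The infimum of $J$ over stabilizing trajectories is $J_\infty$ and is not attained.*

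(iii) *If $q_0\ne q_*$ and $U\le\frac{\nu^2}8\operatorname{dist}(\cdot,q_0)^2$ on $Q$, then $\Lambda_S$ has no point over $(q_0,0)$.*

*Proof.* (i) Apply Lemma 2.3 to minimizers of $\mathcal A_T$.

(ii) We bound the equivariant topology of the sublevel sets of $\mathcal A_T$ from both sides, uniformly for large $T$. A map is called *odd* if it intertwines $\iota$ and multiplication by $-1$.

**Step 1. An odd sphere at a negative level.** Let $e$ be a unit eigenvector of $\operatorname{Hess}U(q_0)$ with eigenvalue $\omega^2>\nu^2/4$. Choose $L$ and $\phi\in C_c^\infty(0,L)$ such that $\int e^{-\nu t}(\dot\phi^2-\omega^2\phi^2)\,dt<0$. There are then $t_1,\theta_0>0$ with the following property. For $t'\ge t_1$ and $|\theta|\le\theta_0$, the bump

$$\exp_{q_0}\big(\theta\phi(t-t')e\big),\qquad t'\le t\le t'+L,$$

has action at most $-c\theta^2\rho(t')$.

Let $W\subset\mathbb R^{2k}$ consist of the values at $1,\dots,2k$ of polynomials of degree at most $k$. It has dimension $k+1$, and each nonzero vector in it has at least $k$ nonzero coordinates. By compactness, every vector on a sufficiently large sphere in $W$ has at least $k$ coordinates of modulus at least $\theta_0$.

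Truncate all coordinates to $[-\theta_0,\theta_0]$ and use them as the amplitudes of $2k$ consecutive bumps starting at $t_1$. Let the path equal $q_0$ elsewhere. Its action is at most $-c\theta_0^2k\rho(t_1+2kL)$. Since $R\le t\rho$, we obtain a continuous odd map

$$S^k\to\{\mathcal A_T\le-\delta_k\},\qquad \delta_k=cR(Ck). \tag{2.11}$$

**Step 2. An odd map on a lower sublevel set.** Since $q_0$ is critical, $U\le C_1\operatorname{dist}(\cdot,q_0)^2$ for some $C_1$. Fix $\eta>0$, less than half the injectivity radius, with $C_1\eta^2\le\frac14$. A radial cutoff gives a continuous odd map $\chi:Q\to T_{q_0}Q$ that equals $\exp_{q_0}^{-1}$ on the closed ball of radius $\eta$.

Put $m=\lfloor k/n\rfloor$. Extend each $q\in X_T$ by $q_0$ on $[0,1/T]$, and define times $\tau_j(q)$ by

$$\int_0^{\tau_j}(1+|\dot q|)\,dt=j\eta,\qquad 0\le j\le m.$$

These times are continuous in $q$ and invariant under $\iota$. Thus

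$$\Phi(q)=\big(\chi(q(\tau_1)),\dots,\chi(q(\tau_m))\big)\in\mathbb R^{nm}$$

is continuous and odd.

Suppose that $\Phi(q)=0$. Each arc between consecutive times has length at most $\eta$, so induction gives $q(\tau_j)=q_0$ for all $j$. On $[\tau_{j-1},\tau_j]$, the Cauchy–Schwarz inequality and the monotonicity of $\rho$ give

$$\rho(t)\operatorname{dist}(q(t),q_0)^2\le\eta\int_{\tau_{j-1}}^{\tau_j}\rho|\dot q|^2.$$

Write $\tau=\tau_m$. Integrating and summing yields $\int_0^\tau\rho U\le\frac14\int_0^\tau\rho|\dot q|^2$.

The length of $q|_{[0,\tau]}$ is $l=m\eta-\tau$, and $l^2\le\tau\rho(\tau)^{-1}\int_0^\tau\rho|\dot q|^2$. Therefore

$$\mathcal A_T(q)\ge\frac{\rho(\tau)l^2}{4\tau}-U_*R(\tau).$$

If $l\ge2\sqrt{U_*}\,\tau$, the right side is nonnegative by (2.2). Otherwise $\tau>c_1m$, where $c_1=\eta/(1+2\sqrt{U_*})$. In both cases

$$\mathcal A_T(q)>-\Delta_k,\qquad \Delta_k=U_*R(c_1m).$$

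Since $nm\le k$, the map $\Phi/|\Phi|$ gives a continuous odd map

$$\{\mathcal A_T\le-\Delta_k\}\to S^{k-1}. \tag{2.12}$$

The Borsuk–Ulam theorem implies $\delta_k<\Delta_k$.

**Step 3. Critical points of bounded index.** The point $q_0$ is an isolated fixed point of $\iota$. The only fixed path in $X_T$ is therefore the constant one, whose action is zero. Hence $\{\mathcal A_T<0\}$ is a double cover of its quotient $Y$.

Let $\alpha\in H^1(Y;\mathbb Z_2)$ be the class of this cover. By (2.11), $\alpha^k$ is nonzero on the sublevel set at $-\delta_k$. By (2.12), it vanishes on the sublevel set at $-\Delta_k$. Proposition A.1 gives a critical point of $\mathcal A_T$ with index at most $k$ and value in $[-\Delta_k,-\delta_k]$.

Let $T\to\infty$. Lemma 2.3 and (2.4) give (2.10). The numbers $J-J_\infty$ so obtained are positive and tend to zero, so infinitely many extremals are distinct. The statement about the infimum follows from Proposition 2.1(ii).

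(iii) The hypothesis makes $q_0$ a critical point. Suppose that a stabilizing extremal exists, and put $d=\operatorname{dist}(q,q_0)$. Since $d=O(t^3)$ at zero and $d$ is bounded, integration by parts gives

$$\nu\int_0^\infty\rho d^2\le-\int_0^\infty\dot\rho d^2=2\int_0^\infty\rho d\dot d.$$

As $|\dot d|\le|\dot q|$, we get $\frac{\nu^2}4\int\rho d^2\le\int\rho|\dot q|^2$. Hence $\mathcal A(q)\ge0$. This contradicts (2.4) and $J>J_\infty$. ∎

## 3. One degree of freedom with a state-dependent gain

We now consider

$$\ddot s+U'(s)=b(s)u,\qquad x=(s,\dot s), \tag{3.1}$$

under the following standing hypothesis.

**(H3)** $U$ and $b$ are smooth, even and $2\ell$-periodic. The potential satisfies $U(0)=0$, $U'>0$ on $(0,\ell)$ and $U''(0)>0>U''(\ell)$. The zeros of $b$ are isolated, and $b(0)b(\ell)\ne0$.

The hanging state is $x=0$. Put

$$U_*=U(\ell),\qquad E=\tfrac12\dot s^2+U(s),\qquad \Omega=\{|s|<\ell,\ E<U_*\}.$$

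The *number of swings* of a trajectory is the least number of intervals into which time can be divided so that $s\ge0$ or $s\le0$ on each. Having at most $N$ swings is preserved under locally uniform limits.

### 3.1. No state penalty

Let $h=0$ and identify $(\ell,0)$ with $(-\ell,0)$. Both represent the upright state $x_*$.

**Lemma 3.1.** *Consider a solution of (1.2) with $H=0$ and $p\not\equiv0$. Put $w=-p_2$, so that $u=bw$. There is a smooth function $\mu$ such that*

$$\dot s=\mu w,\qquad \dot\mu=\tfrac12b(s)^2,\qquad \dot E=\mu u^2. \tag{3.2}$$

*If $x(0)=0$, then $w(0)=\mu(0)=0$ and $\dot w(0)\ne0$.*

*Proof.* Here $\dot w=p_1$, and (1.2) with $H=0$ reads

$$\ddot s=-U'+b^2w,\qquad \ddot w=-U''w+bb'w^2,\qquad \dot s\dot w+U'w=\tfrac12b^2w^2. \tag{3.3}$$

By uniqueness, the zeros of $w$ are simple. The last equation shows that $\dot s$ vanishes at each of them. Thus $\mu=\dot s/w$ is smooth, and

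$$\dot\mu=\frac{\ddot sw-\dot s\dot w}{w^2}=\tfrac12b^2.$$

Also $\dot E=bu\dot s=\mu u^2$. If $x(0)=0$, then (3.3) gives $w(0)=0$ and $\ddot s(0)=0$, so $\mu(0)=\ddot s(0)/\dot w(0)=0$. ∎

For $0\le e\le U_*$, define $s_e\in[0,\ell]$ by $U(s_e)=e$, and set

$$G(e)=\int_{-s_e}^{s_e}b^2\sqrt{2(e-U)}\,ds,\qquad D(e)=\int_e^{U_*}\frac{de'}{\sqrt{G(e')}}. \tag{3.4}$$

The function $G$ is continuous and increasing, with $ce\le G(e)\le Ce$. In particular $D(0)<\infty$.

For $x_0\in\Omega$, let $J_N(x_0)$ be the infimum of $J$ over stabilizing trajectories from $x_0$ with $|s|\le\ell$ and at most $N$ swings. We have $J_1(0)<\infty$. Indeed, since $b(0)\ne0$, an increasing path can join $0$ to the separatrix $E=U_*$ while $s$ is still small.

**Lemma 3.2.** *For $x_0\in\Omega$,*

$$\limsup_{N\to\infty}NJ_N(x_0)\le\tfrac12D(E(x_0))^2.$$

*For $x_0=0$, this bound is achieved by trajectories in $\overline\Omega$ that tend to $(\ell,0)$ and satisfy $\int_0^\infty|x-(\ell,0)|^2dt\le CN$.*

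*Proof.* Given $0<e<e'\le U_*$, define on $[-s_e,s_{e'}]$ the energy profile

$$\mathcal E(s)=e+\frac{e'-e}{G(e)}\int_{-s_e}^sb^2\sqrt{2(e-U)_+}.$$

The motion $\dot s=\sqrt{2(\mathcal E-U)}$ joins the turning points $-s_e$ and $s_{e'}$, asymptotically if $e'=U_*$. It solves (3.1) with

$$u=\frac{e'-e}{G(e)}\,b\sqrt{2(e-U)_+}.$$

Since $\mathcal E\ge e$, its cost is at most $(e'-e)^2/(2G(e))$. Its duration is at most $\tau(e)+\tau(e')$, where the free half-period satisfies

$$\tau(e)\le C\Big(1+\log\frac{U_*}{U_*-e}\Big).$$

Put $M=N-2$ and $e_0=E(x_0)$, and define $e_j$ by $D(e_j)=(1-j/M)D(e_0)$. If $x_0\ne0$, move freely to a turning point. Then use the motions above, in alternating directions, from $e_j$ to $e_{j+1}$. If $x_0=0$, replace the first motion by $s=s_{e_1}\chi(t)$, where $\chi$ is a fixed smooth step. This costs $O(e_1)=O(M^{-2})$. In both cases there are at most $N$ swings.

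Since $e_{j+1}-e_j\le\sqrt{G(e_{j+1})}\,D(e_0)/M$, the motion from $e_j>0$ to $e_{j+1}$ costs at most

$$\frac{D(e_0)^2}{2M^2}\,\frac{G(e_{j+1})}{G(e_j)}.$$

The ratios are bounded, because $e_j$ is comparable to $(j/M)^2$ when $e_0=0$. For each $\theta>0$ they tend to one uniformly in $j\ge\theta M$. Summing proves the first assertion.

Finally, $U_*-e_j$ is comparable to $1-j/M$, so $\sum_{1\le j<M}\tau(e_j)=O(M)$. The last free arc converges exponentially. Reflecting the trajectory if necessary gives the second assertion. ∎

**Theorem 3.3.** *Assume (H3), and let $h=0$ and $x_0\in\Omega$.*

(i) *For all large $N$, and for all $N\ge1$ if $x_0=0$, the value $J_N(x_0)$ is attained by a stabilizing extremal. Moreover,*

$$\lim_{N\to\infty}NJ_N(x_0)=\tfrac12D(E(x_0))^2. \tag{3.5}$$

*In particular, $\Lambda_S$ has infinitely many points over every point of $\Omega$.*

(ii) *If $x_0\ne0$, these extremals are locally optimal.*

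(iii) *If $x_0=0$, then $J_{N+1}(0)<J_N(0)$, so the $N$th extremal has exactly $N$ swings. No stabilizing extremal from $0$ is locally optimal, and each satisfies*

$$u(t)=\frac{2b(s(t))\dot s(t)}{\int_0^tb(s)^2\,dt'}. \tag{3.6}$$

*Proof.* **Step 1. Compactness.** Consider trajectories with $|s|\le\ell$, at most $N$ swings and uniformly bounded cost. Their velocities are uniformly bounded, since $|\dot s(t)|\le2\ell+\int_t^{t+1}|\ddot s|$. Lemma A.2 therefore applies to their translates.

Take small disjoint closed discs $B_0,B_\pm$ about $0$ and $(\pm\ell,0)$. These three equilibria are the only complete free motions in $|s|\le\ell$ on which $s$ does not change sign. By compactness, there are $L,\delta>0$ such that $x(t)$ lies in one of the discs whenever $s$ has one sign on $[t-L,t+L]$ and $\int_{t-L}^{t+L}u^2\le\delta$.

The times spent outside the discs are thus covered by a bounded number of intervals of bounded length. Since the discs can be arbitrarily small, each trajectory converges to an equilibrium at each infinite end of its time interval.

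For a sequence of such trajectories, pass to a subsequence along which the covering intervals form finitely many clusters, of bounded diameter and diverging mutual distance. Between consecutive clusters the trajectory stays in one disc. If it is in $B_0$ before some cluster and ends in $B_\pm$, then one cluster leads from $B_0$ to $B_\pm$. The translates centered there have a limit that joins $0$ at $t=-\infty$ to $x_*$ at $t=+\infty$.

**Step 2. Existence for $x_0=0$.** Enlarge the class defining $J_N(0)$ to trajectories on $\mathbb R$ with $x(-\infty)=0$. Step 1 gives a minimizer in this class. Put

$$t_-=\sup\{t:x(t)=0\},\qquad t_+=\inf\{t:|s(t)|=\ell\},$$

allowing infinite values. If $t_+<\infty$, then $\dot s(t_+)=0$. By minimality, the trajectory is at rest before $t_-$ and after $t_+$.

On $(t_-,t_+)$ we have $|s|<\ell$, and all zeros of $s$ are simple. The constraints are therefore inactive on compact subintervals. By Lemma A.3 the trajectory is an extremal there, with $H=0$. Its energy changes, so $p\not\equiv0$ and Lemma 3.1 applies.

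If $t_-=-\infty$, then $\mu\to-\infty$ as $t\to-\infty$, because $b(0)\ne0$. Hence $\dot E\le0$ near $-\infty$. This is impossible, since $E>0$ and $E(-\infty)=0$. We may therefore take $t_-=0$, and the minimizer attains $J_N(0)$.

By (3.2), $E\le U_*$. Thus $|\dot s|\le C(\ell-|s|)$, which forces $t_+=\infty$. Since $b(\ell)\ne0$, we have $\mu\to\infty$. It follows that $w=\dot s/\mu\to0$ and $\dot w=(\ddot s-\dot\mu w)/\mu\to0$. The minimizer is a stabilizing extremal.

**Step 3. A lower bound.** Consider any stabilizing extremal from $x_0\in\Omega$ with $|s|<\ell$, at most $N$ swings, and $x(t)\ne0$ for $t>0$. Let $t_0$ be the last time at which $\mu\le0$, or zero if there is none. Then $E(t_0)\le E(x_0)$, and $E$ is nondecreasing after $t_0$.

At a turning point after $t_0$, (3.2) gives $w=0$, so $\ddot s=-U'(s)$. Each such point is a strict local maximum of $|s|$. There is therefore at most one between consecutive zeros of $s$.

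Divide $[t_0,\infty)$ at the zeros of $s$ into at most $N$ intervals $I_j$, with terminal energies $e_j$, and put $e_0=E(t_0)$. During $I_j$ the trajectory stays in one half of the well and passes each position at most twice. By evenness, $\int_{I_j}b^2\dot s^2\,dt\le G(e_j)$. Hence

$$(e_j-e_{j-1})^2\le G(e_j)\int_{I_j}u^2,\qquad \sum_j\frac{e_j-e_{j-1}}{\sqrt{G(e_j)}}\le\sqrt{2NJ}.$$

If $J\to0$, the mesh of the partition $(e_j)$ tends to zero, and the sum has lower limit at least $D(E(x_0))$. Together with Lemma 3.2, this proves (3.5) for $x_0=0$.

**Step 4. Existence for $x_0\ne0$.** Lemma 3.2 and Step 3 give $J_N(x_0)<J_N(0)$ for large $N$. Take a limit of a minimizing sequence, without translation. It cannot pass through $0$, since the remaining part would cost at least $J_N(0)$. It cannot converge to $0$ either, since a later cluster would then cost at least $J_N(0)$ in the limit. It is thus a minimizer that avoids $0$.

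Lemmas A.3 and 3.1 apply on $(0,t_+)$. Since $\mu$ is nondecreasing, $E$ first decreases and then increases, so again $E\le U_*$. As in Step 2, $t_+=\infty$ and the minimizer is a stabilizing extremal. Step 3 gives (3.5), and (i) follows.

**Step 5. Local optimality.** Let $\bar x$ be a minimizer from Step 4, tending to $(\ell,0)$, say. By (3.2) its energy is strictly below $U_*$ at all times. Choose $T$ such that $\bar s>\ell/2$ on $[T,\infty)$. A uniformly close trajectory from $x_0$ has the same number of swings and lies in $\Omega$ on $[0,T]$.

If it never reaches $s=\ell$, it belongs to the class defining $J_N(x_0)$. Otherwise the function $\dot s-\sqrt{2(U_*-U(s))}$ is negative at $T$ and nonnegative when $s$ first equals $\ell$. Switch off the control at its first zero after $T$. The trajectory then follows the incoming separatrix, belongs to that class, and costs no more than before. This proves (ii).

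**Step 6. Adding a swing.** Formula (3.6) follows from Lemma 3.1. Let $\bar s$ be any stabilizing extremal from $0$, extended by zero for $t<0$. By reflection, assume $\sigma=\dot w(0)>0$. Then

$$\bar s=b(0)^2\sigma t^3/6+O(t^4).$$

For small $\tau$, take $\phi\in C_c^\infty(-\tau,\tau)$ with $0\le\phi\le1$ and $\phi=1$ near zero. For small $\delta>0$, the function $s_\delta=\bar s-\delta\phi$ is a trajectory, since $b(0)\ne0$. It has exactly one additional swing. Integration by parts using (3.3) gives

$$\frac d{d\delta}J(s_\delta)\Big|_{\delta=0}=-\dot w(0)<0.$$

Thus $J_{N+1}(0)<J_N(0)$. After a time shift by $\tau$, the new trajectory starts from $0$ at time zero. It is uniformly close to the old one when $\tau$ and then $\delta$ are small. This proves (iii). ∎

**Remark 3.4.** When $h=0$, any $C^1$ solution of the HJBE prescribes $u=0$ at the hanging state. No locally Lipschitz feedback obtained from it can start a swing-up there. We therefore read the question in [16] as asking for orbits in $\Lambda_S$, which are the objects computed in [10]. Away from the hanging state there are also infinitely many classical branches. By Sard's theorem, almost every $x_0\in\Omega$ is a regular value of $\pi|_{\Lambda_S}$. Since $\Lambda_S$ is Lagrangian, the extremals in Theorem 3.3 then give infinitely many distinct germs at $x_0$ of smooth solutions of the HJBE.

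### 3.2. Small state penalty

We now work in $\mathbb R^2$, with $x_*=(\ell,0)$, as in [16].

**Theorem 3.5.** *Assume (H3). Let $h=\varepsilon h_0$, where $h_0$ is smooth, $h_0(x_*)=0$ and $h_0(x)\ge c|x-x_*|^2$. There is $c'>0$ such that, for all small $\varepsilon>0$, there are at least $c'\varepsilon^{-1/2}$ locally optimal stabilizing extremals from the hanging state. They can be ordered so that the number of swings strictly increases and the cost strictly decreases.*

*Proof.* Let $V_N$ be the infimum of $J$ over trajectories from $0$ with at most $N$ swings, now without a bound on $s$. It is finite, and it is attained by Lemma A.2. Finite cost implies $x-x_*\in H^1(0,\infty)$, and hence $x\to x_*$. Let $\bar x$ be a minimizer.

**Step 1. The minimizer is a stabilizing extremal.** It does not return to $0$, because deleting the initial loop would lower the cost. The zeros of $\bar s$ at positive times are therefore simple, and Lemma A.3 applies. With $w=-p_2$,

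$$\dot w=p_1+\partial_{\dot s}h,\qquad \dot p_1=-U''w+bb'w^2-\partial_sh.$$

For large times $w=u/b$ is square integrable, so $\int_t^{t+1}|\dot p_1|\to0$. On $[t,t+1]$, the function $w$ thus differs by $o(1)$ from the affine function with initial value $w(t)$ and slope $p_1(t)$. Its $L^2$ norm there tends to zero, and therefore $p(t)\to0$.

At $t=0$, the equation $H=0$ gives $\frac12u(0)^2=\varepsilon h_0(0)>0$. Hence $\ddot{\bar s}(0)\ne0$.

**Step 2. It is locally optimal.** A close trajectory can have additional swings only near $t=0$. We show that they can be removed without increasing the cost.

Choose $M$ so that every trajectory from $0$ with $J\le V_N$ has $\|\ddot s\|_{L^2(0,1)}<M$. For small $\tau$, consider the convex set

$$K=\{s\in H^2(0,\tau):s(0)=\dot s(0)=0,\ \|\ddot s\|_{L^2}\le M\}.$$

On $K$, the function $b(s)$ is bounded away from zero. The cost on $[0,\tau]$ is

$$F(s)=\int_0^\tau\frac{(\ddot s+U'(s))^2}{2b(s)^2}+h(s,\dot s)\,dt.$$

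A variation with $\xi(0)=\dot\xi(0)=0$ satisfies $\|\xi\|_\infty\le\tau^{3/2}\|\ddot\xi\|_{L^2}$ and $\|\dot\xi\|_\infty\le\tau^{1/2}\|\ddot\xi\|_{L^2}$. It follows that

$$F''(s)[\xi,\xi]\ge(c-C_M\tau^{3/2})\|\ddot\xi\|_{L^2}^2.$$

Fix $\tau$ so small that this is positive definite and that $\ddot{\bar s}$ does not vanish on $[0,\tau]$.

For solutions of (1.2) with $x(0)=0$, the map $p(0)\mapsto x(\tau)$ has an invertible derivative at $\bar p(0)$. Indeed, a nonzero kernel element would give a nonzero Jacobi field with fixed endpoints and zero second variation. Every $y$ near $\bar x(\tau)$ is therefore reached at time $\tau$ by an extremal arc that is $C^2$-close to $\bar s$. This arc has the sign of $\bar s$ on $(0,\tau]$. By convexity, it minimizes $F$ among the elements of $K$ ending at $y$.

Let $x$ be uniformly close to $\bar x$, with $J(x)\le V_N$. Replace its first part by the arc ending at $x(\tau)$. The cost does not increase, and the result has at most $N$ swings. Thus $J(x)\ge V_N$.

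**Step 3. Removing two swings.** We claim that there are $c_0,C>0$, independent of $N$ and of $\varepsilon\le1$, such that

$$V_N\le c_0\quad\Longrightarrow\quad N\ge3\ \text{ and }\ V_{N-2}\le V_N+CV_N^2. \tag{3.7}$$

Write $V=V_N$. The minimizer crosses the annulus $\{|s|<\ell,\ U_*/3\le E\le2U_*/3\}$ during some interval $I$. Then

$$U_*/3=\int_Ibu\dot{\bar s}\,dt\le C\sqrt{|I|V},$$

so $|I|\ge c/V$. Let $L$ be three times the largest free period in the annulus. For small $V$, some subinterval of $I$ of length $L$ has $\int u^2\le CV^2$. On it, Gronwall's inequality shows that $\bar x$ is within $CV$ of a free periodic motion. Denote the period of that motion by $T$.

Let $t_1$ be the first time in this subinterval at which the free motion crosses $s=0$ upward. Fix $\theta>0$ so small that, on $[t_1+\theta,t_1+2\theta]$, its position lies in a compact interval where $s>0$ and $b\ne0$. Both $\theta$ and this compact interval can be chosen uniformly over the annulus. Let $\chi$ be a smooth step from $0$ to $1$ on $[t_1+\theta,t_1+2\theta]$, and put

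$$\tilde s(t)=(1-\chi(t))\bar s(t)+\chi(t)\bar s(t+T).$$

On the gluing interval, $\tilde s>0$ and

$$\ddot{\tilde s}+U'(\tilde s)=(1-\chi)(bu)(t)+\chi\,(bu)(t+T)+O(V).$$

Thus $\tilde s$ is a trajectory whose control cost exceeds that of $\bar s$ by at most $CV^2$. The gluing changes the state cost by $O(\varepsilon V)$, while omitting a period saves at least $c\varepsilon$. The state cost therefore decreases when $c_0$ is small. Finally, $\tilde s$ has at least two fewer swings. This proves (3.7).

**Step 4. Counting.** The sequence $V_N$ is nonincreasing, and $V_1>c_0$. By (3.7),

$$0\le\frac1{V_N}-\frac1{V_{N-1}}\le C\qquad\text{whenever }V_N\le c_0.$$

Lemma 3.2 gives $V_N\le C/N+C\varepsilon N$ for large $N$. Hence $1/V_N\ge c\varepsilon^{-1/2}$ at $N=\lceil\varepsilon^{-1/2}\rceil$. It follows that $V_N<V_{N-1}$ for at least $c'\varepsilon^{-1/2}$ values of $N$. For each of them, a minimizer has exactly $N$ swings. ∎

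## 4. Applications

**Example 1 (pendulum on a cart).** The model in [16, §4.1] is

$$\dot x_1=x_2,\qquad \dot x_2=\frac{\sin x_1-x_2^2\sin x_1\cos x_1-u\cos x_1}{1+\sin^2x_1}.$$

Put $\theta=\pi-x_1$ and $s=\int_0^\theta\sqrt{1+\sin^2\vartheta}\,d\vartheta$. The system becomes (3.1) with

$$U=1-\cos\theta,\qquad b=-\frac{\cos\theta}{\sqrt{1+\sin^2\theta}},$$

and (H3) holds.

For $h=0$ and each $N\ge1$, Theorem 3.3 gives a stabilizing extremal from $(\pi,0)$ with exactly $N$ swings. After a reflection if necessary, it ends at $(0,0)$. The costs decrease strictly and are asymptotic to $D(0)^2/(2N)$. This answers the question in [16].

For $h=\varepsilon(x_1^2+x_2^2)$ with $\varepsilon$ small, Theorem 3.5 gives at least $c\varepsilon^{-1/2}$ locally optimal swing-ups whose costs decrease as the number of swings grows. This is the pattern reported in [10].

**Example 2 (chains of pendulums).** A fully actuated planar chain of $n$ rods has $Q=\mathbb T^n$. In angles measured from the downward vertical,

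$$U=\sum_jc_j(1-\cos\theta_j),\qquad c_j>0,$$

and the inertia matrix has entries $m_{ij}\cos(\theta_i-\theta_j)$. There are $2^n$ equilibria, all nondegenerate, and only the upright one is a local maximum. Thus (H1) holds for $\nu=0$ and for small $\nu$. The reflection $\theta\mapsto-\theta$ gives (H2) at each of the other equilibria.

By Theorem 2.4, for the cost (2.1) and arbitrary masses and lengths, $\Lambda_S$ covers every rest state. It has infinitely many points over each of the $2^n-1$ non-upright equilibria, and all the corresponding extremals use the feedback $u=(\gamma+a(t))\dot q$. The same conclusions hold for a chain of spherical pendulums, with $Q=(S^2)^n$ and $\iota$ the half-turn about the vertical axis.

**Example 3 (the damping threshold).** Take $Q=S^1$ or $S^2$ with the unit metric, and $U=1-\cos\operatorname{dist}(\cdot,q_0)$. If $\nu<2$, then (H1) and (H2) hold. If $\nu\ge2$, the inequality $1-\cos d\le d^2/2$ gives the hypothesis of Theorem 2.4(iii). Therefore

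$$\#\big(\Lambda_S\cap\pi^{-1}(q_0,0)\big)=\begin{cases}\infty,&\gamma^2+\kappa<4,\\ 0,&\gamma^2+\kappa\ge4.\end{cases}$$

The system is controllable in both regimes, and in neither does an optimal swing-up exist. The constant $\nu^2/4$ in (H1) cannot be lowered.

## Appendix A. Useful results

The first result is the usual index bound for minimax critical points [5, 12, 14, 19].

**Proposition A.1.** *Let $F$ be a smooth function on a Riemannian Hilbert manifold $Y$. Write $Y^c=\{F\le c\}$, and let $c_1<c_2<c_3$. Suppose that $Y^{c_3}$ is complete, that $F$ satisfies the Palais–Smale condition there, and that its Hessians at critical points are Fredholm. If a class in $H^k(Y;\mathbb Z_2)$ vanishes on $Y^{c_1}$ but not on $Y^{c_2}$, then $F$ has a critical point of Morse index at most $k$ with value in $[c_1,c_2]$.*

*Proof.* Suppose not. By the Palais–Smale condition, all critical points with values in a slightly larger interval have index greater than $k$. The Marino–Prodi perturbation [14] gives a $C^2$-close function $\tilde F$ whose critical points in such an interval are finite in number, nondegenerate, and still of index greater than $k$.

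Choose regular values $c'<c''$ in that interval with $\{\tilde F\le c'\}\subset Y^{c_1}$ and $Y^{c_2}\subset\{\tilde F\le c''\}$. Up to homotopy, the upper sublevel set is obtained from the lower by attaching cells of dimension greater than $k$. Restriction is therefore injective on $H^k$, a contradiction. ∎

**Lemma A.2.** *Let $x^j$ be trajectories of (3.1) on a common interval containing zero, with $x^j(0)$ bounded and controls bounded in $L^2$. A subsequence converges locally uniformly to a trajectory $x$, with weak convergence of the controls, and $J(x)\le\liminf J(x^j)$.*

*Proof.* This is the argument of [16, Proposition 2.2]. Since $U'$ and $b$ are bounded, the trajectories are locally bounded and equicontinuous. Uniform convergence of $b(s^j)$ and weak convergence of $u^j$ allow passage to the limit in the integral equation. The cost inequality follows from weak lower semicontinuity and Fatou's lemma. ∎

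**Lemma A.3.** *Let $x$ be a trajectory of (3.1) on an open interval $I$, with $u\in L^2(I)$ and $s$ nonconstant. Suppose that $I$ is exhausted by compact intervals on each of which $x$ is a local minimizer with fixed endpoints and free duration. Then $x$ lifts to a solution of (1.2) with $H=0$, and the lift extends to each finite endpoint of $I$.*

*Proof.* Rescale one of the compact intervals, on which $s$ is nonconstant, to $[0,1]$. The terminal state and the cost are $C^1$ functions of the control in $L^2$ and of the duration. The Lagrange multiplier rule gives a nonzero pair $(p_0,p)$, where $p$ solves the adjoint equation and $p_0u+bp_2=0$. Variation of the duration shows that the Hamiltonian has integral zero.

There is a subinterval on which $b(s)\ne0$. If $p_0=0$, then $p_2=0$ there, and so $p_1=-\dot p_2=0$. This gives $p\equiv0$, a contradiction. We may therefore take $p_0=1$. The lift solves (1.2), so $H$ is constant and equals zero.

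The same argument shows that the lift is unique, so the lifts on the exhausting intervals agree. Near a finite endpoint, the adjoint equation is affine in $p$ with integrable coefficients, and $p$ extends. ∎

## References

[1] K. J. Åström and K. Furuta, *Swinging up a pendulum by energy control*, Automatica, 36 (2000), pp. 287–295.

[2] V. Benci, *Periodic solutions of Lagrangian systems on a compact manifold*, J. Differential Equations, 63 (1986), pp. 135–161.

[3] H. Berestycki and P.-L. Lions, *Nonlinear scalar field equations, II. Existence of infinitely many solutions*, Arch. Ration. Mech. Anal., 82 (1983), pp. 347–375.

[4] A. Cabot, H. Engler, and S. Gadat, *On the long time behavior of second order differential equations with asymptotically small dissipation*, Trans. Amer. Math. Soc., 361 (2009), pp. 5983–6017.

[5] K.-C. Chang, *Infinite Dimensional Morse Theory and Multiple Solution Problems*, Birkhäuser, Boston, 1993.

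[6] D. C. Clark, *A variant of the Lusternik–Schnirelman theory*, Indiana Univ. Math. J., 22 (1972), pp. 65–74.

[7] R. Fujimoto and N. Sakamoto, *Swing-up and stabilization of inverted pendulum by nonlinear optimal control*, Trans. Soc. Instrum. Control Eng., 48 (2012), pp. 423–430.

[8] R. Graham and T. Tél, *Nonequilibrium potential for coexisting attractors*, Phys. Rev. A, 33 (1986), pp. 1322–1337.

[9] H. Han and H. Yang, *On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up*, Proc. Mach. Learn. Res., 242 (2024), pp. 654–666.

[10] T. Horibe and N. Sakamoto, *Optimal swing up and stabilization control for inverted pendulum via stable manifold method*, IEEE Trans. Control Syst. Technol., 26 (2018), pp. 708–715.

[11] W. D. Kalies, J. Kwapisz, and R. C. A. M. VanderVorst, *Homotopy classes for stable connections between Hamiltonian saddle-focus equilibria*, Comm. Math. Phys., 193 (1998), pp. 337–371.

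[12] A. C. Lazer and S. Solimini, *Nontrivial solutions of operator equations and Morse indices of critical points of min-max type*, Nonlinear Anal., 12 (1988), pp. 761–775.

[13] D. L. Lukes, *Optimal regulation of nonlinear dynamical systems*, SIAM J. Control, 7 (1969), pp. 75–100.

[14] A. Marino and G. Prodi, *Metodi perturbativi nella teoria di Morse*, Boll. Un. Mat. Ital. (4), 11 (1975), suppl., pp. 1–32.

[15] H. M. Osinga and J. Hauser, *The geometry of the solution set of nonlinear optimal control problems*, J. Dynam. Differential Equations, 18 (2006), pp. 881–900.

[16] N. Sakamoto, *When does stabilizability imply the existence of infinite horizon optimal control in nonlinear systems?*, arXiv:2008.13387, 2020.

[17] N. Sakamoto and A. J. van der Schaft, *Analytical approximation methods for the stabilizing solution of the Hamilton–Jacobi equation*, IEEE Trans. Automat. Control, 53 (2008), pp. 2335–2350.

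[18] S. M. Soskin, *Large fluctuations in multi-attractor systems and the generalized Kramers problem*, J. Stat. Phys., 97 (1999), pp. 609–676; arXiv:cond-mat/9908432.

[19] C. Viterbo, *Indice de Morse des points critiques obtenus par minimax*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 5 (1988), pp. 221–225.
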